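# On Simulating k-wise Statistical Query Learners at the Non-adaptive Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reyzin and Tu showed that a learner making $M$ adaptive $k$-wise statistical queries of tolerance $\tau$ yields a PAC learner that uses $\tilde O(k^2\sqrt M/\tau^2)$ samples. Recent work in adaptive data analysis lowers this to $\tilde O(k\sqrt M/\tau+k/\tau^2)$, and no simulation of the query oracle on general domains can avoid $\sqrt M$. We show that distribution-free PAC learning can avoid it. On every domain, and without unlabeled data, $O(k\log(M/\delta)/\tau^2)$ samples suffice for failure probability $\delta$. For error $\varepsilon$, small $\tau$ and $M\ge\mathrm{poly}(k/\tau)$, the optimal bound is $\Theta(\min\{k,\varepsilon k^2\}\log M/\tau^2+\log(1/\delta)/\varepsilon)$. We also give a polynomial-time black-box simulation that uses $\tilde O(k\log(M/\delta)/\tau^2+\varepsilon k^2/\tau)$ samples, and a trade-off between its last term and the running time.

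**Keywords:** Statistical query learning · Sample reuse · Algorithmic stability

## 1 Introduction

This paper asks how many examples are needed to PAC learn a class that can be learned with $M$ adaptive $k$-wise statistical queries (SQs). The SQ model is due to Kearns [20]. Its $k$-wise version, studied by Feldman and Ghazi [10], lets each query inspect $k$ examples at once. Non-adaptive queries of tolerance $\tau$ can be answered from $O(k\log M/\tau^2)$ examples. For adaptive queries, Reyzin and Tu [22, Theorem 1] proved that

$$O\left(\frac{k^2\sqrt M}{\tau^2}\log\frac{Mk}{\tau\delta}\right)\tag{1}$$

examples suffice for PAC learning. They group the data into $k$-tuples, called pseudo-samples, and apply the transfer theorem of Bassily et al. [2].

Better oracles improve (1). The best general bound we know, $\tilde O(k\sqrt M/\tau+k/\tau^2)$, comes from running the mechanism of Gribelyuk et al. [14] on pseudo-samples. On a finite domain $X$, the factor $\sqrt M$ can be exchanged for a dependence on $\sqrt{k\log|X|}$ [11,14]. Steinke and Ullman [23] showed that every oracle must pay for the number of queries or for the dimension. For $k=1$, a logarithmic dependence on $M$ is possible when the distribution of unlabeled examples is known (Huh [19]; see also Feldman [8]).

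We remove both costs by not simulating the oracle for the unknown distribution. A distribution-free learner must also succeed on distributions of our choosing. We therefore run it on a small pool consisting of training points and the point whose label we want to predict. A multiplicative weights model supplies the answers, and the pool's labels are used to correct it. We show that the run barely changes when one label is withheld. To keep the running time polynomial in $k$, we repeatedly replace the model by a product distribution that has almost the same expected loss.

Several ingredients are borrowed. Multiplicative weights with noisy threshold tests comes from Hardt and Rothblum [16], and the idea of paying only for positive tests from Dwork et al. [6] and Cohen and Lyu [4]. Leave-one-out prediction goes back to Haussler, Littlestone and Warmuth [17], and average leave-one-out KL stability to Feldman and Steinke [12]. Our replacement step is a log-loss relative of Yao's next-bit argument [25]; compare Alvarez-Melis, Garg and Kalai [1]. Vadhan [24] used Yao's argument and boosting to turn refuters into learners, at a polynomial loss that we need to avoid. Finally, relations between unary SQs and the VC dimension appear in [9,20], and we claim no novelty for the VC bound of Section 5 when $k=1$ and $\varepsilon$ is constant.

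Section 2 collects definitions and tools, and Section 3 records the baseline. Section 4 presents the simulation. Section 5 determines the optimal sample size up to a constant factor.

## 2 Preliminaries

Let $\mathcal C$ be a class of functions $c:X\to\{0,1\}$, and let $Z=X\times\{0,1\}$. For a distribution $\mathcal D$ on $X$, write $\mathcal D_c$ for the law of $(x,c(x))$ with $x\sim\mathcal D$.

**Definition 1 (Feldman and Ghazi [10]).** *A $k$-wise statistical query is a function $\phi:Z^k\to\{0,1\}$. An answer $a$ is valid at tolerance $\tau$ if $|a-\mathbb E_{\mathcal D_c^k}[\phi]|\le\tau$.*

As in Kearns's definition, learning means distribution-free learning. We also allow the learner to be randomized.

**Definition 2 (after Kearns [20]).** *A $(k,M,\tau,\varepsilon)$-learner for $\mathcal C$ makes at most $M$ adaptive $k$-wise queries and outputs a hypothesis $g:X\to\{0,1\}$. For every $\mathcal D$, every $c\in\mathcal C$ and every strategy for giving answers valid at tolerance $\tau$, it achieves $\mathbb P_{x\sim\mathcal D}[g(x)\ne c(x)]\le\varepsilon$ with probability at least $0.99$.*

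The hypothesis need not belong to $\mathcal C$. The learner has running time $T$ if $T$ bounds both its computation and the time to evaluate its queries and hypothesis. By adding a clock, we may assume that it respects $M$ and $T$ even on invalid answers. We count real arithmetic at unit cost and make the usual measurability assumptions.

Throughout, $|\mathcal C|\ge3$, $M\ge2$, $0<\tau<1$, $0<\varepsilon\le1/10$ and $0<\delta\le1/100$. We put

$$p=10\varepsilon,\qquad \rho=\min\{1,pk\},\qquad s=\frac{pk\rho}{\tau^2}.$$

The existence of a learner constrains these parameters.

**Lemma 1.** *If $\mathcal C$ has a $(k,M,\tau,\varepsilon)$-learner, then $\tau<3\varepsilon k$. In particular, $\tau\le\rho$ and $s\ge pk/\tau\ge1$.*

*Proof.* Since $|\mathcal C|\ge3$, two concepts agree at some $x_0$ and differ at some $x_1$. Give $x_1$ mass $3\varepsilon$ and $x_0$ the rest. If $\tau\ge3\varepsilon k$, the value of a query on $k$ copies of the labeled point $x_0$ is a valid answer for both targets. The learner's output then has the same law under both, so it cannot be correct at $x_1$ with probability $0.99$ under both. □

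We use the optimal sample complexity of PAC learning and the existence of small nets.

**Lemma 2 (Hanneke [15]; lower bound by Blumer et al. [3] and Ehrenfeucht et al. [7]).** *If $\mathcal C$ has VC dimension $d$, then $\Theta((d+\log(1/\delta))/\varepsilon)$ examples are necessary and sufficient to PAC learn it with error $\varepsilon$ and failure probability $\delta$.*

**Lemma 3 (Haussler and Welzl [18]).** *Consider a set system of VC dimension at most $d$ on a finite set, and let $0<\alpha\le1/2$. Some set of $O((d/\alpha)\log(d/\alpha))$ points meets every member that contains at least an $\alpha$ fraction of the points.*

We also use Hoeffding's lemma, which says that $\ln\mathbb E e^{\eta Y}\le\eta\mathbb EY+\eta^2/8$ for $Y\in[0,1]$, and Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. Our threshold tests are coins whose bias is given by the logistic function $S(w)=1/(1+e^{-w})$.

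**Lemma 4.** *If $|w-w'|\le\ln2$, then $\mathrm{KL}(\mathrm{Ber}(S(w))\,\|\,\mathrm{Ber}(S(w')))\le(w-w')^2S(w)$.*

*Proof.* Let $A(w)=\ln(1+e^w)$. The divergence equals $A(w')-A(w)-A'(w)(w'-w)$. Between $w$ and $w'$ we have $A''=S(1-S)\le S\le2S(w)$. Apply Taylor's theorem. □

## 3 Baseline Simulation Through an SQ Oracle

We first record what the best known unary mechanisms give on pseudo-samples. This bound is stronger than (1), and it is our point of comparison.

**Proposition 1 (from Gribelyuk et al. [14]).** *For finite $X$, one can give valid answers to $M$ adaptive $k$-wise queries with probability $1-\delta$ from*

$$n=k\cdot\min\left\{\frac{\sqrt M}{\tau}+\frac1{\tau^2},\ \frac{\sqrt{k\log|Z|}}{\tau^2}\right\}\cdot\mathrm{polylog}\frac{M}{\tau\delta}$$

*examples.*

*Proof.* Theorems 1.2 and 1.5 of [14] answer $M$ unary queries on a domain $\mathcal U$ from $\sqrt M/\tau+1/\tau^2$ and $\sqrt{\log|\mathcal U|}/\tau^2$ samples respectively, up to the stated logarithmic factor. Take $\mathcal U=Z^k$. Each sample then costs $k$ examples. □

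In dimension $O(n^2)$, no oracle with $n$ samples can answer $O(n^2)$ adaptive queries, even for $k=1$ and constant tolerance [23]. A bound that is logarithmic in $M$ and independent of $X$ therefore needs a different kind of simulation.

## 4 Leave-One-Out Simulation for Adaptive Learners

Our main result is the following simulation. The parameter $b$ trades time for samples.

**Theorem 1.** *Let $\mathcal C$ have a $(k,M,\tau,\varepsilon)$-learner with running time $T$, and let $b\ge1$. An algorithm that uses this learner as a black box PAC learns $\mathcal C$, with error $\varepsilon$ and failure probability $\delta$, from*

$$n=O\left(\left(\frac{\rho k}{\tau^2}\log\frac{Mk}{\tau}+\frac{\varepsilon k^2}{b\tau}\right)\lambda^2+\frac1\varepsilon\log\frac1\delta\right),\qquad \lambda=\ln\frac{k\ln(M/\delta)}{\tau},$$

*examples. The algorithm and its hypothesis both run in time $2^{O(b)}\,\mathrm{poly}(T,k,M,1/\tau,\log(1/\delta))$.*

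Since $\rho\le1$ and $1/\varepsilon<3k/\tau$, the choice $b=1$ gives polynomial time with

$$n=\tilde O\left(\frac{k\log(M/\delta)}{\tau^2}+\frac{\varepsilon k^2}{\tau}\right).$$

Up to logarithms, this replaces $\sqrt M$ by $\varepsilon k$ in the first bound of Proposition 1. For example, take a polynomial-time learner on $\{0,1\}^d$ with $M\ge d$ and $k/\tau=\mathrm{polylog}(d)$, and fix $\delta$. The baseline asks for at least $\sqrt d$ examples, while Theorem 1 needs $\mathrm{polylog}(d)$.

With $b=\lceil\varepsilon\tau k\rceil$, the term $\varepsilon k^2/(b\tau)$ is absorbed by the first term, and the sample size matches the lower bound of Section 5 up to the factor $\lambda^2$. If $\varepsilon\tau k\le\log^2M$, then $b=\log_2M$ achieves this in polynomial time.

The theorem has two limitations. It uses the learner's guarantee on distributions other than $\mathcal D$, whereas an oracle simulation also serves learners designed for a single distribution. Also, we do not know whether the term $\varepsilon k^2/(b\tau)$ is needed. If polynomial time is required and $M<(\varepsilon k)^2$, the baseline can be the smaller bound.

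We now describe the simulation. Its parameters are

$$\eta=\frac{\tau}{2\rho},\qquad r=\left\lceil\frac{b\rho}{\tau}\right\rceil,\qquad \xi=\frac1{64s},\qquad U=\lceil4500s\rceil,\qquad Q=2(M+U),$$

$$\sigma=\frac{\tau}{4\ln(100Q)},\qquad N=\left\lceil4\cdot10^4\,s\ln(100Q)+\frac{4500\,p^2k^2}{b\tau}\right\rceil.$$

**The pool.** Fix points $x_0,\dots,x_N$, not necessarily distinct, with labels $y_u=c(x_u)$. Let $\nu$ give mass $1-p$ to the index $0$ and mass $p/N$ to each index in $[N]$. A hypothesis with error $\varepsilon$ under $\nu$ errs on at most a tenth of the indices in $[N]$. The use of one heavy point is adapted from the lower bound in [7].

For $t\in\{0,\dots,N\}^k$ and $v\in\{0,1\}^k$, write $\phi(t,v)=\phi((x_{t_1},v_1),\dots,(x_{t_k},v_k))$ and $y_t=(y_{t_1},\dots,y_{t_k})$. Define

$$P(\phi)=\mathbb E_{t\sim\nu^k}[\phi(t,y_t)],\qquad P_j(\phi)=\mathbb E_{t\sim\nu^k}[\phi(t,y_t)\mid j\notin t]\quad(j\in[N]).$$

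Thus $P(\phi)$ is the exact answer on the pool, and $P_j(\phi)$ does not involve $y_j$.

**The model.** The model consists of a vector $\theta\in\mathbb R^N$ and a function $F(t,v)$. Define label distributions by $h(1\mid u)=S(\theta_u)$ for $u\in[N]$ and $h(y_0\mid0)=1$. Let

$$\pi(v\mid t)\propto e^{F(t,v)}\prod_{i=1}^kh(v_i\mid t_i),\qquad \pi(\phi)=\mathbb E_{t\sim\nu^k}\,\mathbb E_{v\sim\pi(\cdot\mid t)}[\phi(t,v)],$$

where $\pi(\cdot\mid t)$ is normalized separately for each $t$.

**Resets.** Our estimate of $\pi(\phi)$ takes time exponential in the range of $F$, so we periodically fold $F$ into $\theta$. A *reset* draws $t\sim\nu^k$ and a uniform $i\in[k]$, and *reads* the labels $y_{t_1},\dots,y_{t_{i-1}}$. Let $t^u$ be $t$ with its $i$th entry replaced by $u$. For $u\in[N]$ and $y\in\{0,1\}$, put

$$W_u(y)=\mathbb E\exp F\big(t^u,(y_{t_1},\dots,y_{t_{i-1}},y,v_{i+1},\dots,v_k)\big),$$

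where the $v_l\sim h(\cdot\mid t_l)$ are independent. After computing these numbers, the reset sets

$$\theta_u\leftarrow\theta_u+\ln W_u(1)-\ln W_u(0)+\zeta_u\quad(u\in[N]),\qquad F\leftarrow0,$$

with independent $\zeta_u$ uniform on $[-\xi,\xi]$.

---

**Algorithm 1.** Running the Learner on a Pool

**Inputs.** The learner, the pool, and a reference $\tilde P\in\{P,P_1,\dots,P_N\}$.
**Outputs.** A hypothesis $g$, unless the run aborts.

1. Set $\theta\leftarrow0$ and $F\leftarrow0$.
2. Obtain the learner's next query $\phi$. If it outputs $g$ instead, return $g$.
3. Set $a\leftarrow\pi(\phi)+\zeta$, with $\zeta$ uniform on $[-\tau/8,\tau/8]$.
4. Toss two independent coins. The first has *gap* $\tilde P(\phi)-a$ and the second has gap $a-\tilde P(\phi)$. A coin with gap $w$ lands heads with probability $S((w-\tau/2)/\sigma)$.
5. If both land tails, give the answer $a$ to the learner and go to Step 2.
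6. *Update:* set $F\leftarrow F+\eta\psi$, where $\psi=\phi$ if the first coin landed heads and $\psi=1-\phi$ otherwise.
7. If $U$ updates have been made, abort. Otherwise, if the number of updates is a multiple of $r$, perform a reset.
8. Go to Step 3.

---

A run tosses at most $Q$ coins, of which at most $2U$ land heads. By Lemma 1, we always have $0\le F\le r\eta\le b/2+\tau/(2\rho)\le b$.

The next three subsections show that the run with reference $P$ is accurate, that the runs with references $P_j$ are close to it on average, and that they can be implemented efficiently. We then prove Theorem 1.

### 4.1 Updates and Resets

We measure progress by the log-loss of the model,

$$\Phi=\mathbb E_{t\sim\nu^k}[-\ln\pi(y_t\mid t)]\ge0.$$

When $F=0$, this equals $\frac{pk}N\sum_{u\in[N]}-\ln h(y_u\mid u)$. In particular, its initial value is $pk\ln2$. The next two lemmas hold for pools of any size.

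**Lemma 5.** *If $P(\psi)-\pi(\psi)\ge\tau/8$, then the update $F\leftarrow F+\eta\psi$ decreases $\Phi$ by at least $\tau^2/(32\rho)$.*

*Proof.* The change in $\Phi$ is

$$-\eta P(\psi)+\mathbb E_t\ln\mathbb E_{v\sim\pi(\cdot\mid t)}e^{\eta\psi(t,v)}.$$

If $t=(0,\dots,0)$, then $v$ is deterministic. The other tuples have total probability at most $\rho$, and we apply Hoeffding's lemma to each of them. The change is therefore at most

$$-\eta\big(P(\psi)-\pi(\psi)\big)+\frac{\rho\eta^2}8\le-\frac{\tau^2}{16\rho}+\frac{\tau^2}{32\rho}.\qquad\square$$

A reset discards all correlations between positions, yet it keeps this progress on average.

**Lemma 6.** *From any state, a reset increases $\Phi$ by at most $\tau^2/(64\rho)$ in expectation.*

*Proof.* First omit the $\zeta_u$, and let $h_{t,i}$ denote the new label distributions. By the definition of $W_u$,

$$h_{t,i}(y\mid u)=\pi\big(v_i=y\mid t^u,\ v_1=y_{t_1},\dots,v_{i-1}=y_{t_{i-1}}\big).$$

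This does not depend on $t_i$. Expand $-\ln\pi(y_t\mid t)$ by the chain rule. Positions with $t_i=0$ contribute nothing, and $t_i$ is independent of the other entries of $t$. Hence

$$\Phi=\sum_{i=1}^k\frac pN\sum_{u\in[N]}\mathbb E_t[-\ln h_{t,i}(y_u\mid u)]
=\mathbb E_{t,i}\left[\frac{pk}N\sum_{u\in[N]}-\ln h_{t,i}(y_u\mid u)\right].$$

The right side is the expected loss after the reset. Finally, $\ln S$ and $\ln(1-S)$ are 1-Lipschitz, so the $\zeta_u$ add at most $pk\xi=\tau^2/(64\rho)$. □

Let $E_j$ be the event that the run aborts, or reads the label of index $j$ in a reset, or returns $g$ with $g(x_j)\ne y_j$.

**Proposition 2.** *In the run with reference $P$, we have $\frac1N\sum_{j\in[N]}\mathbb P[E_j]\le0.14$.*

*Proof.* Call a coin *misleading* if it lands heads with gap below $\tau/4$, or tails with gap above $\tau$. Each coin is misleading with conditional probability at most $e^{-\tau/(4\sigma)}=1/(100Q)$. So a misleading coin occurs with probability at most $0.01$.

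Stop the run before it acts on a pair of coins that contains a misleading one. Let $U'$ be the number of updates in the stopped run. Each of them has $P(\psi)-\pi(\psi)\ge\tau/4-\tau/8$ and is followed by at most one reset. Lemmas 5 and 6, together with $\Phi\ge0$, give

$$\frac{\tau^2}{64\rho}\,\mathbb E[U']\le pk\ln2,\qquad\text{so}\qquad\mathbb E[U']\le45s.$$

By Markov's inequality, the stopped run aborts with probability at most $0.01$.

The stopped run has at most $U'/r$ resets. Each reads at most $pk$ indices of $[N]$ in conditional expectation. The expected number of indices read is thus at most

$$\frac{45s\cdot pk}{r}\le\frac{45p^2k^2}{b\tau}\le\frac N{100}.$$

Every answer given in the stopped run follows two tails that are not misleading, so it is within $\tau$ of $P(\phi)$. If the run is stopped or aborts, continue it with the exact answers $P(\phi)$. This defines a valid answering strategy for the distribution of $x_u$ with $u\sim\nu$. With probability at least $0.99$, the learner's hypothesis therefore errs on at most $N\varepsilon/p=N/10$ indices of $[N]$.

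Adding the four contributions of $0.01$ to the error rate $0.1$ proves the claim. □

### 4.2 Leave-One-Out Stability

Withholding one index can move a query by about $pk/N$. This worst-case bound would put a factor $k^{3/2}$ in the first term of Theorem 1. However, a single query cannot be that sensitive to most indices.

**Lemma 7.** *For every query $\phi$, the differences $\Delta_j=P_j(\phi)-P(\phi)$ satisfy*

$$|\Delta_j|\le\frac{pk}N\qquad\text{and}\qquad\sum_{j\in[N]}\Delta_j^2\le\frac{2pk\rho}N.$$

*Proof.* Put $q=p/N$. By Lemma 1 and the choice of $N$, we have $kq\le1/4$. The first claim follows from $\mathbb P[j\in t]\le kq$.

Let $Y=\phi(t,y_t)$ and $L_j=\mathbf 1[j\notin t]/(1-q)^k$. Then $\Delta_j=\mathrm{Cov}(L_j,Y)$. The covariance matrix of $L_1,\dots,L_N$ has diagonal entries $\alpha$ and off-diagonal entries $-\beta$, where

$$\alpha=(1-q)^{-k}-1\le\tfrac43kq,\qquad 0\le\beta=1-\left(1-\frac{q^2}{(1-q)^2}\right)^k\le\tfrac49kq.$$

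The matrix equals $(\alpha+\beta)I-\beta\mathbf 1\mathbf 1^{\top}$, so its largest eigenvalue is at most $2kq$. By Cauchy–Schwarz,

$$\Big(\sum_j\Delta_j^2\Big)^2=\mathrm{Cov}\Big(\sum_j\Delta_jL_j,\ Y\Big)^2\le2kq\Big(\sum_j\Delta_j^2\Big)\mathrm{Var}(Y).$$

Finally, $\mathrm{Var}(Y)\le\rho$, because $Y$ differs from its value at $t=(0,\dots,0)$ with probability at most $\rho$. □

The *transcript* of a run records the learner's random choices, all values of $a$, all coins, and the draws and outcomes of all resets. For the next proposition, resets are given the true labels they read under every reference, including $y_j$ under $P_j$.

**Proposition 3.** *Let $\mathcal T$ and $\mathcal T_j$ be the laws of the transcript under the references $P$ and $P_j$. Then $\frac1N\sum_j\mathrm{TV}(\mathcal T,\mathcal T_j)\le0.01$.*

*Proof.* Given the transcript so far, the two runs have the same model and the same current query. Their next steps have the same law, except for the coins. For a coin, the arguments of $S$ differ by

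$$\frac{|\Delta_j|}\sigma\le\frac{4pk\ln(100Q)}{N\tau}\le\frac{4s\ln(100Q)}{N}<\ln2.$$

Apply the chain rule for KL divergence and Lemma 4. All the expectations are under the same law $\mathcal T$, so we may average over $j$ inside them and use Lemma 7. The expected sum of the conditional probabilities of heads is the expected number of heads, which is at most $2U$. Since $U\le4501s$,

$$\frac1N\sum_j\mathrm{KL}(\mathcal T\,\|\,\mathcal T_j)\le\frac{2pk\rho}{N^2\sigma^2}\cdot2U=\frac{64\,sU\ln^2(100Q)}{N^2}\le2\cdot10^{-4}.$$

Pinsker's and Jensen's inequalities finish the proof. □

### 4.3 Running Time

The *$j$-predictor* runs Algorithm 1 with reference $P_j$ and outputs $g(x_j)$. If the run aborts, or if a reset asks for the label of index $j$, it stops and outputs $0$. It never uses $y_j$, and it can be wrong only on the event $E_j$. By Propositions 2 and 3, its error probability averaged over $j$ is at most $0.15$.

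**Lemma 8.** *The $j$-predictor can be implemented, to within total variation distance $0.01$, in time $2^{O(b)}\,\mathrm{poly}(T,k,M,1/\tau)$.*

*Proof.* We store $\theta$ as a table and $F$ as a list of at most $r$ queries. The quantities to be computed are $P_j(\phi)$, $\ln W_u(y)$ and $\pi(\phi)$. Each can be estimated with expected absolute error $\omega$ from $\mathrm{poly}(e^b/\omega)$ random draws, as follows.

For $P_j(\phi)$, average over tuples with independent entries drawn from $\nu$ conditioned to avoid $j$. For $W_u(y)$, average the integrand, which lies in $[1,e^b]$, and note that $\ln$ is 1-Lipschitz on that interval. For $\pi(\phi)$, the inner expectation at a given $t$ is $\mathbb E[\phi e^F]/\mathbb E[e^F]$ under independent labels from $h$. Estimate the numerator and denominator by averages. The estimated denominator is at least $1$ and the true ratio is at most $1$, so the error of the ratio is at most the sum of the two errors. Then average over independent draws of $t$.

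Each estimate is either shifted by uniform noise of half-width $\tau/8$ or $\xi$, or used in the argument of a coin with scale $\sigma$. So replacing exact values by estimates changes the conditional law of the next answer candidate, coin or coordinate of $\theta$ by $O(\omega/\min\{\tau,\xi,\sigma\})$ in total variation. There are at most $2Q+NU$ such steps. Coupling them one at a time, we see that some $\omega$ with $1/\omega=\mathrm{poly}(k,M,1/\tau)$ makes the total at most $0.01$. □

### Proof of Theorem 1

We first build a weak learner. We then amplify it by boosting [13] and a sample compression argument [21].

*Proof (of Theorem 1).* Let $\mathcal D'$ be any distribution on $X$. Draw $N$ labeled examples from it, together with a *seed*. The seed consists of a uniform $j\in[N]$ and the randomness needed in Lemma 8.

These define a deterministic hypothesis. On input $x$, it puts $x$ at index $j$ of the pool, fills the other $N$ indices with the examples, and runs the implemented $j$-predictor. If $x\sim\mathcal D'$, then the pool is i.i.d. and independent of $j$. The expected error of the hypothesis is therefore at most $0.16$. By Markov's inequality, its error is at most $1/3$ with probability at least $1/2$.

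Now draw $n$ examples from $\mathcal D_c$ and give each weight $1$. Let $K=\lceil17\ln n\rceil$ and $R=\lceil\log_2(2K/\delta)\rceil$, and draw $R$ independent seeds for each of $K$ rounds. In each round, run the weak learner up to $R$ times on the normalized weights, until it returns a hypothesis of weighted error at most $1/3$. Then double the weights of the examples that this hypothesis misclassifies. With probability at least $1-\delta/2$, every round succeeds. Output the majority vote of the $K$ hypotheses.

The final total weight is at most $n(4/3)^K$, which is less than $2^{K/2}$. An example misclassified by the vote would have weight at least $2^{K/2}$. So the vote is correct on all $n$ examples.

Condition on the seeds. The vote is determined by $KN$ examples and one choice of seed per round, which gives at most $(Rn^N)^K$ descriptions. Suppose that

$$\frac{\varepsilon n}2\ge K(N\ln n+\ln R)+\ln\frac2\delta.\tag{2}$$

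Then each description leaves at least $n/2$ examples unused. The probability that its vote has error above $\varepsilon$ and is correct on all of them is at most $e^{-\varepsilon n/2}$. By (2) and a union bound, the probability that this happens for some description is at most $\delta/2$.

By Lemma 1, both $N$ and $1/\varepsilon$ are at most $\mathrm{poly}(k/\tau)\log M$. Take $n=\lceil c_0(N\lambda^2+\ln(2/\delta))/\varepsilon\rceil$. Then $K$, $\ln n$ and $\ln R$ are all $O(\lambda+\ln c_0)$, so (2) holds for a large enough absolute constant $c_0$. The stated sample size follows from

$$\frac N\varepsilon=O\left(\frac{\rho k}{\tau^2}\log\frac{Mk}\tau+\frac{\varepsilon k^2}{b\tau}\right).$$

Training takes at most $nKR$ runs of the predictor, and evaluating the vote takes $K$ runs. Lemma 8 gives the time bound. □

## 5 Optimal Sample Complexity for Adaptive Learners

If we set running time aside, the extra factors in Theorem 1 can be removed, and the resulting bound is tight.

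**Theorem 2.** *(a) Every class with a $(k,M,\tau,\varepsilon)$-learner can be PAC learned, with error $\varepsilon$ and failure probability $\delta$, from*

$$n=O\left(\frac{\min\{k,\varepsilon k^2\}}{\tau^2}\log M+\frac1\varepsilon\log\frac1\delta\right)=O\left(\frac k{\tau^2}\log\frac M\delta\right)$$

*examples.*

*(b) There is an absolute constant $c_1$ with the following property. If $\tau\le\rho/(2\cdot10^4)$ and $M\ge(k/\tau)^{c_1}$, then some class with a $(k,M,\tau,\varepsilon)$-learner requires*

$$n=\Omega\left(\frac{\min\{k,\varepsilon k^2\}}{\tau^2}\log M+\frac1\varepsilon\log\frac1\delta\right)$$

*examples.*

For part (b), we need the fact that $k$-wise queries estimate a unary mean much more finely than their tolerance.

**Lemma 9.** *Let $\tau\le1/100$, and let $f:Z\to[0,1]$ have mean $\mu$. Valid answers to $k\lceil\log_2(1/\tau)\rceil$ suitable $k$-wise queries determine $\mu$ to within*

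$$e(\mu)=68\tau\left(\sqrt{\mu/k}+1/k\right).$$

*Proof.* The mean of a $[0,1]$-valued function on $Z^k$ can be estimated to within $2\tau$ by querying its first $\lceil\log_2(1/\tau)\rceil$ binary digits. For each $i\in[k]$, apply this to the probability that independent coins of biases $f(z_1),\dots,f(z_k)$ show at least $i$ heads. Its mean is $G_i(\mu)=\mathbb P[\mathrm{Bin}(k,\mu)\ge i]$. Output any $\mu'\in[0,1]$ such that every $G_i(\mu')$ is within $2\tau$ of its estimate. Then $|G_i(\mu)-G_i(\mu')|\le4\tau$ for all $i$.

Put $\kappa=\sqrt{k\mu}+1$. Let $\chi$ rise linearly from $0$ to $1$ on $[k\mu-8\kappa,\,k\mu+8\kappa]$ and be constant on either side. The function

$$\Gamma(u)=\mathbb E\chi(\mathrm{Bin}(k,u))=\chi(0)+\sum_{i=1}^k\big(\chi(i)-\chi(i-1)\big)G_i(u)$$

is nondecreasing and satisfies $|\Gamma(\mu)-\Gamma(\mu')|\le4\tau$. Its derivative is $k\,\mathbb E[\chi(B+1)-\chi(B)]$, where $B\sim\mathrm{Bin}(k-1,u)$.

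If $|u-\mu|\le\kappa/k$, then $|\mathbb EB-k\mu|\le2\kappa$ and $\mathrm{Var}(B)\le\kappa^2$. By Chebyshev's inequality, both $B$ and $B+1$ lie on the linear part of $\chi$ with probability at least $24/25$. Hence $\Gamma'(u)\ge k/(17\kappa)$ for such $u$. It follows that $\min\{|\mu-\mu'|,\kappa/k\}\le68\tau\kappa/k$. Since $68\tau<1$, this proves the claim. □

*Proof (of Theorem 2).* Note that $s/\varepsilon=\Theta(\min\{k,\varepsilon k^2\}/\tau^2)$. By Lemma 2, it suffices to show that the VC dimension is always $O(s\log M)$ and can be $\Omega(s\log M)$. The second bound in (a) then follows from Lemma 1.

We begin with the upper bound. Suppose that $x_0,\dots,x_d$ are shattered. Use them as a pool, with $d$ in place of $N$, and fix $y_0=0$. For each labeling $y\in\{0,1\}^d$ of the other points, answer the learner as follows. Start with $\theta=0$ and $F=0$, and never reset. On query $\phi$, as long as $|P(\phi)-\pi(\phi)|>\tau$, update with the $\psi\in\{\phi,1-\phi\}$ that has $P(\psi)>\pi(\psi)$. Then answer $\pi(\phi)$.

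These answers are valid, and by Lemma 5 there are at most $32s\ln2\le23s$ updates. Given the learner's random choices, its output is determined by the query number and direction of each update. So it has at most $(2M+1)^{23s}$ possible outputs.

By averaging, some fixed random choices succeed for at least $0.99\cdot2^d$ labelings. Each of these labelings is within Hamming distance $d/10$ of an output, and a ball of that radius has at most $2^{0.47d}$ points. Therefore

$$0.99\cdot2^d\le(2M+1)^{23s}\,2^{0.47d},$$

which gives $d=O(s\log M)$.

For the lower bound, put

$$m=\left\lfloor\frac s{4\cdot10^8}\right\rfloor,\qquad\ell=\left\lfloor\tfrac12\log_{100}M\right\rfloor,\qquad d=m\ell,\qquad\gamma=\frac1{\sqrt{2m}}.$$

Since $s\ge\rho^2/\tau^2\ge4\cdot10^8$, we have $m\ge1$. For large $c_1$ we also have $\ell\ge2$. Let $\mathcal C$ consist of all Boolean functions on $[d]$, with labels written as $\pm1$. Its VC dimension is $d=\Omega(s\log M)$. It remains to construct a learner.

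We first find a small family of weak hypotheses. Split $[d]$ into $\ell$ blocks of size $m$. Fix $w\in\mathbb R^d$ and draw $g\in\{\pm1\}^d$ uniformly. On a block $J$, the sum $\langle g_J,w_J\rangle$ is symmetric, has second moment $\|w_J\|_2^2$, and has fourth moment at most $3\|w_J\|_2^4$. By the Paley–Zygmund inequality, with probability at least $1/24$,

$$\langle g_J,w_J\rangle\ge\|w_J\|_2/\sqrt2\ge\gamma\|w_J\|_1.$$

The blocks are independent, so the halfspace $\{g:\langle g,w\rangle\ge\gamma\|w\|_1\}$ contains at least a $24^{-\ell}$ fraction of the cube. Halfspaces have VC dimension at most $d+1$. By Lemma 3, some family $\mathcal G$ of size $O(m^2\ell^2\,24^\ell)$ meets all these halfspaces.

The learner boosts over $\mathcal G$ with the capped weights of Domingo and Watanabe [5]. It keeps a score $H:[d]\to\mathbb R$, initially $0$. Let $f(x,y)=\min\{1,e^{-yH(x)}\}$ and $\mu=\mathbb Ef$. The error of $\mathrm{sign}(H)$ is at most $\mu$. For $\mu\ge\varepsilon/2$, the accuracy in Lemma 9 satisfies

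$$\frac{e(\mu)}\mu\le68\tau\left(\sqrt{\frac{20}{pk}}+\frac{20}{pk}\right)\le\frac{1700}{\sqrt s}\le\frac\gamma8.\tag{3}$$

For $\mu<\varepsilon/2$, we have $e(\mu)\le e(\varepsilon/2)\le\varepsilon/16$.

In each round the learner estimates $\mu$. If the estimate is at most $3\varepsilon/4$, then $\mu\le\varepsilon$, and it outputs $\mathrm{sign}(H)$. Otherwise $\mu\ge\varepsilon/2$. It then estimates $\mu_g=\mathbb E[f\cdot\mathbf 1[g(x)=y]]$ for every $g\in\mathcal G$, picks the $g$ with the largest estimate, and sets $H\leftarrow H+\gamma g/4$.

Taking $w_x=\mathcal D(x)f(x,c(x))c(x)$ shows that some $g\in\mathcal G$ has $2\mu_g-\mu=\mathbb E[f\,y\,g(x)]\ge\gamma\mu$. Each $\mu_g\le\mu$ is estimated to within $e(\mu)$. By (3), the chosen $g$ therefore has $\mathbb E[f\,y\,g(x)]\ge\gamma\mu/2$.

Let $\Psi(z)=e^{-z}$ for $z\ge0$ and $\Psi(z)=1-z$ for $z<0$. For $|u|\le\ln2$, Taylor's theorem with integral remainder gives

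$$\Psi(z+u)\le\Psi(z)+(u^2-u)\min\{1,e^{-z}\}.$$

Each change of $H$ thus lowers $\mathbb E\Psi(yH(x))$ by at least $\gamma^2\mu/16\ge\varepsilon/(64m)$. This potential is nonnegative and starts at $1$, so there are at most $64m/\varepsilon+1$ rounds.

Each round uses at most $(|\mathcal G|+1)\,k\lceil\log_2(1/\tau)\rceil$ queries. Since $m\le k/\tau^2$ and $1/\varepsilon\le10k/\tau$, the total is at most

$$(k/\tau)^{O(1)}\,100^\ell\le(k/\tau)^{O(1)}\sqrt M.$$

This is at most $M$ when $c_1$ is large enough. □

The number of examples that suffices to answer $M$ non-adaptive $k$-wise queries therefore also suffices, up to a constant, to PAC learn any class learnable with $M$ adaptive ones. It remains open whether this can be done in polynomial time when $\varepsilon\tau k$ is large.
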